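# Learning generalized Nash equilibria in monotone games: An elementary proof of practical stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Krilašević and Grammatico that their hybrid extremum seeking algorithm, restricted to a suitable compact set, is semi-globally practically stable in its slow time scale and structurally robust. The game is merely monotone, its costs and convex constraints are continuously differentiable, and its primal–dual solution set is compact and isolated. The multipliers start positive, and the agents' tuning parameters keep fixed ratios. First, we show that a Bregman distance to the solution set decreases strictly along the full-information dynamics. Second, we cancel the gradient filter by a linear change of variables, after which the sampled algorithm is an approximate Euler scheme for those dynamics. No invariance principle and no averaging, singular perturbation or robustness theorem is used.

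## 1 Introduction

In a generalized Nash equilibrium (GNE) problem, several agents minimize coupled costs subject to shared constraints. An agent who can only measure its own cost can still estimate its gradient, by adding a small sinusoid to its action. Krilašević and Grammatico [1] combined this estimator with primal–dual dynamics and a hybrid gain adaptation, and obtained an algorithm that requires only monotonicity of the game. Their main result, the theorem of [1, §4], is the subject of this paper.

*Literature review:* The dynamics in [1] build on the continuous-time golden ratio algorithm [2], [3] and on the projection-free multiplier dynamics of [4]. The unconstrained case is treated in [5]. Stability of such schemes is usually derived from general theorems on hybrid systems with several time scales [6], [7], [8]. For differential equations, the passage from a stable average to practical stability is established in [9]. McNamee, Nili Ahmadabadi and Krstić [10] dispense with singular perturbations by considering non-hybrid algorithms that have no intermediate time scale.

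*Contribution:* We prove the theorem for the unmodified algorithm of [1]. Remarks 1 and 2 list the hypotheses and conventions that [1] leaves implicit. The proof has three ingredients, each adapted from earlier work:

- We minimize the Lyapunov function of [1] over the solution set, as in the setwise Fenchel coupling of [11]. The dissipation computation of [1] then shows that the minimum decreases strictly over every time interval, until it is zero.
- We remove the filter state from the primal equation by an exact change of variables. This is the analogue of the auxiliary sequence used for the heavy-ball method in [12].
- We interpolate samples of the solution by a polygon, as in the ODE method of stochastic approximation [13]. One estimate over one sampling period covers the dither, the filter, the jumps and the disturbances.

*Comparison with [1] and [10]:* The proof in [1] uses LaSalle's theorem, a hybrid invariance principle and a separate stability argument for the full-information system. It then applies a singular perturbation theorem, a robustness theorem, an averaging theorem, and the robustness theorem again, passing through three auxiliary systems. We use one auxiliary equation and, beyond calculus, only the theorems of Arzelà–Ascoli and Peano. No lemma of [1] is assumed. Unlike [10], we keep the intermediate time scale and the jumps, and we do not assume stability of the full-information dynamics.

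*Notation:* $\|\cdot\|$ is the Euclidean or induced norm, $\|x\|_P^2=x^\top Px$, and $\|x\|_{\mathcal A}$ is the distance to a set $\mathcal A$. The closed unit ball is $\mathbb B$, and $\mathbb S^m\subset\mathbb R^{2m}$ is the product of $m$ unit circles. The comparison classes $\mathcal K$ and $\mathcal{KL}$ are the usual ones.

Solutions of a hybrid system $(C_0,D_0,F_0,G_0)$ are indexed by time $t$ and the number of jumps $j$. They are complete if their domain is unbounded [14]. Structural robustness concerns the disturbed system

$$
\begin{aligned}
\dot\phi&=F_0(\phi+e)+e, & \phi+e&\in C_0,\\
\phi^+&\in G_0(\phi+e)+e, & \phi+e&\in D_0,
\end{aligned}\tag{1}
$$

where $e$ is measurable and $\sup_t\|e(t)\|\le\bar e$. We work with (1) throughout and allow $\bar e=0$.

## 2 Generalized Nash equilibrium problem

Agent $i\in\{1,\dots,N\}$ chooses $u_i\in\mathbb R^{m_i}$ to minimize $J_i(u)$, where $u=(u_1,\dots,u_N)\in\mathbb R^m$. The shared constraints are $g_\ell(u)\le0$ for $\ell=1,\dots,q$. The pseudogradient is $F(u)=(\nabla_{u_i}J_i(u))_i$.

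**Standing Assumption 1 (Regularity).** All $J_i$ and $g_\ell$ are continuously differentiable. Each $J_i$ is convex in $u_i$, and each $g_\ell$ is convex.

**Standing Assumption 2 (Monotonicity).** $\langle F(u)-F(u'),u-u'\rangle\ge0$ for all $u,u'\in\mathbb R^m$.

A point $x=(u,\lambda)\in X:=\mathbb R^m\times\mathbb R^q_+$ is a *KKT point* if

$$F(u)+\nabla g(u)^\top\lambda=0,\qquad g(u)\le0,\qquad \lambda^\top g(u)=0.\tag{2}$$

Under Slater's condition, which we do not otherwise need, (2) characterizes the variational GNEs. We write

$$\mathcal A:=\{(u,u,\lambda,\lambda)\mid(u,\lambda)\text{ is a KKT point}\}.$$

**Standing Assumption 3 (Existence).** $\mathcal A$ is non-empty and compact.

Deleting some constraints gives a *reduced game*. We regard its KKT points as points of $X$ by setting the deleted multipliers to zero.

**Standing Assumption 4 (Isolation of solutions).** Let $x^*$ be a KKT point, and delete some constraints with $\lambda^*_\ell=0$. Then every connected set of KKT points of the reduced game that contains $x^*$ consists of KKT points of the original game.

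**Remark 1.** Two of these requirements are implicit in [1]. Compactness of $\mathcal A$ is necessary for the conclusion there, which places this closed set inside a compact one. Smoothness of $J_i$ in all variables is used in [1, App. E], through a Taylor expansion with a quadratic remainder; continuous differentiability suffices for us. Standing Assumption 4 is the isolation assumption of [1]. It also follows from the form used in [1, App. A], that the other equilibria of the dynamics are disconnected from $\mathcal A$, because KKT points of reduced games give equilibria.

We need one classical observation, due to Minty [15]. Let

$$H(x):=\big(F(u)+\nabla g(u)^\top\lambda,\,-g(u)\big).$$

This map is monotone on $X$. Indeed, $\langle H(x)-H(x'),x-x'\rangle$ is the sum of the three non-negative terms

$$
\begin{gathered}
\langle F(u)-F(u'),u-u'\rangle,\\
\lambda^\top[g(u')-g(u)-\nabla g(u)(u'-u)],\qquad
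\lambda'^\top[g(u)-g(u')-\nabla g(u')(u-u')].
\end{gathered}
$$

Condition (2) at $x^*\in X$ says that $\langle H(x^*),x-x^*\rangle\ge0$ for all $x\in X$. This is equivalent to

$$\langle H(x),x-x^*\rangle\ge0\quad\text{for all }x\in X.\tag{3}$$

One direction is monotonicity. For the other, apply (3) at $x^*+t(x-x^*)$, divide by $t$, and let $t\downarrow0$. Since (3) is affine in $x^*$, the KKT points of the game form a convex set. The same holds for every reduced game.

## 3 Full-information generalized Nash equilibrium seeking

### 3.1 Dynamics and Lyapunov function

Let $\omega=(u,z,\lambda,w)\in\mathbb R^{2m+2q}$, and let $k\in(0,\infty)^q$ be a vector of dual gains. Their admissible range is $K:=[\underline k,\overline k]\subset(0,\infty)$, and $c>0$ bounds their growth rate. For positive diagonal matrices $B,\Gamma$ and a number $b>0$, the full-information vector field is

$$
f(\omega,k):=\begin{bmatrix}
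B\big(z-u-\Gamma(F(u)+\nabla g(u)^\top\lambda)\big)\\
B(u-z)\\
b\operatorname{diag}(k)\operatorname{diag}(\lambda)\,(g(u)-\lambda+w)\\
b(\lambda-w)
\end{bmatrix}.\tag{4}
$$

For $y\in\mathbb R$ and $y^*\ge0$, define

$$
\psi(y,y^*):=\begin{cases}
y-y^*-y^*\log(y/y^*), & y>0,\ y^*>0,\\
|y|, & y^*=0,\\
+\infty, & y\le0<y^*.
\end{cases}
$$

As a map into $[0,\infty]$, $\psi$ is jointly lower semicontinuous and is continuous in $y$. It vanishes exactly when $y=y^*$, and $\psi(y,y^*)\ge|y|/2-y^*$. For $p=(\omega,k)$ and a KKT point $x^*$, set

$$
\begin{aligned}
V(p,x^*)&:=\tfrac12\|u-u^*\|^2_{(B\Gamma)^{-1}}+\tfrac12\|z-u^*\|^2_{(B\Gamma)^{-1}}
+\frac{\|w-\lambda^*\|^2}{2b}+\sum_{\ell}\frac{\psi(\lambda_\ell,\lambda_\ell^*)}{b\,k_\ell},\\
W(p)&:=\min\{V(p,x^*)\mid x^*\text{ is a KKT point}\}.
\end{aligned}\tag{5}
$$

Since the KKT set is compact, the minimum is attained and $W$ is lower semicontinuous. As an infimum of continuous functions, $W$ is also upper semicontinuous. Thus $W$ is continuous into $[0,\infty]$. It is finite when all $\lambda_\ell>0$, and it vanishes exactly when $\omega\in\mathcal A$.

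Fix a level $L>0$. The set

$$\mathscr E:=\{p\in\mathbb R^{2m}\times\mathbb R_+^{2q}\times K^q\mid W(p)\le L\}$$

is compact and contains $\mathcal A\times K^q$. Fix $\delta_0>0$ such that $W$ is defined and finite on $\mathscr N:=\mathscr E+\delta_0\mathbb B$.

### 3.2 Exact and approximate solutions

For $0\le\delta\le\delta_0$, a *$\delta$-arc* is a Lipschitz curve $p=(\omega,k)$ in $\mathscr E+\delta\mathbb B$, defined on a closed interval starting at $0$, such that almost everywhere

$$\|\omega'-f(p)\|\le\delta,\qquad -\delta\le k_\ell'\le c+\delta\quad\text{for all }\ell.\tag{6}$$

All these arcs have a common Lipschitz constant $M$. The definition ignores the logic of the gain adaptation and records only that the gains essentially do not decrease.

**Lemma 1.** Along every $0$-arc and for every $\tau>0$ in its domain, either $W(p(\tau))<W(p(0))$ or both values are zero.

*Proof.* Given in Appendix A. ∎

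Compactness extends this decrease to approximate solutions.

**Lemma 2.** For every $\eta>0$ there is $\delta\in(0,\delta_0]$ such that every $\delta$-arc satisfies, on its whole domain,

$$W(p(\tau))\le\max\{W(p(0))-\delta\lfloor\tau\rfloor,\ \eta\}+\eta.\tag{7}$$

*Proof.* Given in Appendix B. ∎

## 4 Zeroth-order generalized Nash equilibrium seeking

### 4.1 Hybrid adaptive algorithm

Let $\mathcal S:=\{-1,0,1\}$. The algorithm of [1] has the state

$$\phi=(\omega,k,s,\zeta,\mu)\in C_0:=\mathbb R^{2m}\times\mathbb R^{2q}_+\times K^q\times\mathcal S^q\times\mathbb R^m\times\mathbb S^m.$$

Its flow map $F_0$ is given by

$$
\begin{aligned}
\dot u&=\boldsymbol\nu\boldsymbol\varepsilon\big(z-u-\Gamma(\zeta+\nabla g(u)^\top\lambda)\big), &
\dot z&=\boldsymbol\nu\boldsymbol\varepsilon(u-z),\\
\dot\lambda_\ell&=\nu_0\varepsilon_0k_\ell\lambda_\ell(g_\ell(u)-\lambda_\ell+w_\ell), &
\dot w&=\nu_0\varepsilon_0(\lambda-w),\\
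\dot k_\ell&=\tfrac12\nu_0\varepsilon_0c(1+s_\ell)s_\ell^2, & \dot s&=0,\\
\dot\zeta&=\boldsymbol\nu(\hat F(u,\mu)-\zeta), & \dot\mu&=2\pi\mathcal R\mu.
\end{aligned}\tag{8}
$$

The matrices $\boldsymbol\nu$, $\boldsymbol\varepsilon$ and $A$ are diagonal, with positive blocks $\nu_iI_{m_i}$, $\varepsilon_iI_{m_i}$ and $a_iI_{m_i}$, and $\nu_0,\varepsilon_0>0$. The matrix $\mathcal R$ generates rotations of the $m$ circles with distinct frequencies $\kappa_1,\dots,\kappa_m>0$. With $\mathbb D\mu\in\mathbb R^m$ listing the first coordinate of each circle, agent $i$ uses the estimate

$$\hat F_i(u,\mu):=\frac2{a_i}J_i(u+A\mathbb D\mu)\,(\mathbb D\mu)_i\in\mathbb R^{m_i}.$$

Given a threshold $h>0$, a jump changes one entry $s_\ell$, and nothing else, by one of the rules

$$
-1\to1\ \text{ if }g_\ell(u)\ge2h,\qquad
1\to-1\ \text{ if }g_\ell(u)\le h,\qquad
\pm1\to0\ \text{ if }k_\ell=\overline k.\tag{9}
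$$

The jump set $D_0\subset C_0$ consists of the states at which some rule applies, and $G_0$ allows any applicable rule.

Let $\bar a,\bar\varepsilon,\bar\nu$ be the largest of the $a_i$, $\varepsilon_i$, $\nu_i$, including $\varepsilon_0$ and $\nu_0$. The ratios $a_i/\bar a$, $\varepsilon_i/\bar\varepsilon$ and $\nu_i/\bar\nu$ are fixed. We put

$$\theta:=\bar\nu\bar\varepsilon,\qquad B:=\boldsymbol\nu\boldsymbol\varepsilon/\theta,\qquad b:=\nu_0\varepsilon_0/\theta\le1,$$

and use these constants $B,b$ in Section 3. Define

$$
\mathscr K:=\mathscr E\times\mathcal S^q,\qquad
\mathscr K_0:=\mathscr K\times\mathbb R^m\times\mathbb S^m,\qquad
\mathcal A_0:=\mathcal A\times K^q\times\mathcal S^q\times\mathbb R^m\times\mathbb S^m.
$$

The *restricted system* is (1) with flow set $\mathscr K_0$ and jump set $D_0\cap\mathscr K_0$. From now on, "solution" refers to this system. Since (9) preserves $\mathscr K_0$, every solution stays within $\bar e$ of $\mathscr K_0$.

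**Lemma 3.** There is $d\in(0,1)$, depending only on $\mathscr E$, $g$ and $h$, with the following property. If $\bar e\le d/2$, then any $2q+1$ consecutive jumps of a solution include two whose pre-jump values of $u$ are at least $d$ apart.

*Proof.* Given in Appendix C. ∎

### 4.2 Practical stability and robustness

The key step is the following identity, in which the two occurrences of $\zeta$ in (8) cancel:

$$\frac{d}{dt}\big(u-\boldsymbol\varepsilon\Gamma\zeta\big)=\theta B\Big(z-u-\Gamma\big(\hat F(u,\mu)+\nabla g(u)^\top\lambda\big)\Big).\tag{10}$$

We therefore never need to show that $\zeta$ follows $F(u)$. It is enough that $\zeta$ stays bounded.

**Definition 1 (Small parameters).** A property holds *for small parameters* if there is $a^*>0$ such that, for all $\bar a,\bar\varepsilon\in(0,a^*]$, there is $\nu^*>0$ such that, for all $\bar\nu\in(0,\nu^*]$, there is $e^*>0$ such that the property holds for all $\bar e\in[0,e^*]$.

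**Definition 2 (Tracking).** A solution is *$\delta$-tracked* if $\bar e\le\delta$ and some $\delta$-arc $p$ satisfies $\|(\omega,k)(t,j)-p(\theta t)\|\le\delta$ for all $(t,j)\in\operatorname{dom}\phi$.

**Lemma 4.** Let $R>0$ and $\delta\in(0,\delta_0]$. For small parameters, every solution with $\|\zeta(0,0)\|\le R$ is bounded and $\delta$-tracked.

*Proof.* Given in Appendix D. ∎

**Theorem 1.** Let the Standing Assumptions hold, and fix the parameter ratios. Let $\Lambda\subset C_0$ be a non-empty compact set of initial conditions on which all $\lambda_\ell>0$, and take $L:=1+\max_\Lambda W$. Then $\mathscr K$ is compact and $\Lambda\cup\mathcal A_0\subset\mathscr K_0$. Moreover, there is $\beta\in\mathcal{KL}$ such that, for all $R,v>0$, the following hold for small parameters.

1. Every solution of the restricted system, disturbed or not, with $\|\zeta(0,0)\|\le R$ satisfies, for all $(t,j)\in\operatorname{dom}\phi$,
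$$\|\phi(t,j)\|_{\mathcal A_0}\le\beta\big(\|\phi(0,0)\|_{\mathcal A_0},\ \theta t+j\big)+v.\tag{11}$$
2. Every undisturbed maximal solution starting in $\Lambda$ is complete.

*Proof.* Given in Appendix E. ∎

**Remark 2.** With $\bar e=0$, Theorem 1 is the semi-global practical asymptotic stability asserted in [1, §4], where $\Lambda$ is a single point. With $\bar e>0$, it is the structural robustness asserted there. The statement makes the following points explicit.

- *Parameters.* The theorem in [1] tunes them in the order $(\bar a,\bar\varepsilon,\bar\nu)$, and its proof uses the order $(\bar\varepsilon,\bar a,\bar\nu)$. Definition 1 covers both. That proof also treats the ratios as constants and restricts only $(\omega,k,s)$ to a compact set.
- *Time scale.* The time $\theta t$ is that of the reduced system in [1, App. E]. This scaling is unavoidable if $\beta$ is to be independent of the parameters, because $\omega$ moves at speed $O(\theta)$. For fixed $\theta\le1$, (11) gives a $\mathcal{KL}$ bound in $t+j$, since $\theta t+j\ge\theta(t+j)$.
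- *Completeness.* It is asserted for the prescribed initial conditions. It cannot hold from every point of $\mathscr K_0$, whichever compact $\mathscr K$ is chosen. At a point maximizing the first coordinate of $u$, a sufficiently negative first coordinate of $\zeta$ prevents flow, and only finitely many jumps are possible.
- *Smoothness.* Mere continuity in the other agents' actions does not make the estimator consistent. Take $J_1=u_1^2/2+|u_2|$, $J_2=u_2^2/2$, equal amplitudes, and the dithers $\cos2t$ and $\cos t$. At the equilibrium $u=0$, the mean of $\hat F_1$ is $4/(3\pi)$ for every amplitude.

## 5 Conclusion

For smooth monotone games with a compact, isolated solution set, practical stability and robustness of the restricted algorithm of [1] follow from two facts. The Bregman distance to the solution set decreases strictly along the full-information dynamics. After a linear change of variables, the sampled algorithm solves those dynamics approximately.

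## References

[1] S. Krilašević and S. Grammatico. Learning generalized Nash equilibria in monotone games: A hybrid adaptive extremum seeking control approach. arXiv:2109.15113, 2021. Section and appendix references are to this preprint.

[2] Y. Malitsky. Golden ratio algorithms for variational inequalities. *Mathematical Programming*, 184:383–410, 2020.

[3] D. Gadjov and L. Pavel. On the exact convergence to Nash equilibrium in monotone regimes under partial-information. *IEEE Conference on Decision and Control*, 2020.

[4] H.-B. Dürr and C. Ebenbauer. A smooth vector field for saddle point problems. *IEEE Conference on Decision and Control and European Control Conference*, 2011.

[5] S. Krilašević and S. Grammatico. An extremum seeking algorithm for monotone Nash equilibrium problems. *IEEE Conference on Decision and Control*, 2021.

[6] W. Wang, A. R. Teel and D. Nešić. Analysis for a class of singularly perturbed hybrid systems via averaging. *Automatica*, 48:1057–1068, 2012.

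[7] J. I. Poveda and N. Li. Robust hybrid zero-order optimization algorithms with acceleration via averaging in time. *Automatica*, 123:109361, 2021.

[8] J. I. Poveda and A. R. Teel. Hybrid set-seeking systems: Model-free feedback optimization via hybrid inclusions. arXiv:2512.15678, 2025.

[9] A. R. Teel, J. Peuteman and D. Aeyels. Semi-global practical asymptotic stability and averaging. *Systems & Control Letters*, 37, 1999.

[10] P. McNamee, Z. Nili Ahmadabadi and M. Krstić. Extremum seeking (ES) is practically stable whenever model-based ES is stable. arXiv:2507.15713, 2025.

[11] P. Mertikopoulos and Z. Zhou. Learning in games with continuous action sets and unknown payoff functions. *Mathematical Programming*, 173, 2019.

[12] E. Ghadimi, H. R. Feyzmahdavian and M. Johansson. Global convergence of the Heavy-ball method for convex optimization. arXiv:1412.7457, 2014.

[13] M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, Springer, 1999.

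[14] R. Goebel, R. G. Sanfelice and A. R. Teel. *Hybrid Dynamical Systems: Modeling, Stability, and Robustness*. Princeton University Press, 2012.

[15] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29, 1962.

## Appendix A. Proof of Lemma 1

Choose a KKT point $x^*$ with $V(p(0),x^*)=W(p(0))$. Each $\lambda_\ell$ solves a homogeneous linear equation with a continuous coefficient, so it is always positive or always zero. In the second case $\lambda^*_\ell=0$, because $V(p(0),x^*)$ is finite. In both cases

$$\frac{d}{d\tau}\psi(\lambda_\ell,\lambda_\ell^*)=b\,k_\ell(\lambda_\ell-\lambda_\ell^*)(g_\ell(u)-\lambda_\ell+w_\ell).$$

Since $k'_\ell\ge0$, differentiating $1/k_\ell$ in (5) contributes a non-positive term. Hence, with $x=(u,\lambda)$, almost everywhere

$$\frac{d}{d\tau}V(p,x^*)\le-\|u-z\|^2_{\Gamma^{-1}}-\|\lambda-w\|^2-\langle H(x),x-x^*\rangle.$$

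By (3), all three terms are non-positive. Therefore $W(p(\tau))\le V(p(\tau),x^*)\le W(p(0))$.

Suppose that $W(p(\tau))=W(p(0))$. Then $u=z$ and $\lambda=w$ on $[0,\tau]$. By (4), $z$ and $w$ are constant there, hence so are $u$ and $\lambda$. Thus

$$F(u)+\nabla g(u)^\top\lambda=0,\qquad\lambda_\ell\, g_\ell(u)=0\quad\text{for all }\ell.$$

Delete the constraints with $\lambda_\ell=0$, all of which have $\lambda_\ell^*=0$. Both $x$ and $x^*$ are KKT points of the reduced game, and by convexity so is every point between them. By Standing Assumption 4, $x$ is a KKT point of the original game. So $\omega\in\mathcal A$, and both values of $W$ are zero. ∎

## Appendix B. Proof of Lemma 2

Time shifts of $\delta$-arcs are $\delta$-arcs. So (7) follows by iteration once we find $\delta$ such that every $\delta$-arc on $[0,\tau]$ with $\tau\le1$ satisfies

$$
\begin{aligned}
W(p(\tau))&\le W(p(0))+\eta,\\
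W(p(\tau))&\le\max\{W(p(0))-\delta,\ \eta\}\quad\text{if }\tau=1.
\end{aligned}
$$

Suppose there is no such $\delta$. Then there are $\delta_n$-arcs $p_n$ on $[0,\tau_n]$, with $\delta_n\to0$, that all violate the same one of these inequalities. Extend them as constants to $[0,1]$. They are $M$-Lipschitz and lie in $\mathscr N$. By the Arzelà–Ascoli theorem, along a subsequence, $p_n\to p$ uniformly and $\tau_n\to\tau$. Passing to the limit in the integrated form of (6) shows that $p$ is a $0$-arc on $[0,\tau]$.

By continuity of $W$, either violation gives $\tau>0$ and $W(p(\tau))\ge\max\{W(p(0)),\eta\}$. This contradicts Lemma 1. ∎

## Appendix C. Proof of Lemma 3

By uniform continuity, choose $d\in(0,1)$ such that $\|g(u)-g(u')\|<h$ whenever $u,u'$ are $u$-components of points of $\mathscr E$ and $\|u-u'\|<2d$.

Since $\bar e<1/2$, the point of $\mathcal S^q$ nearest to $s$ is constant during flows and obeys (9) at jumps. Among $2q+1$ consecutive jumps, some entry $\ell$ changes three times. The value $0$ is never left, so the first two of these changes are opposite changes of sign. The disturbed value of $g_\ell$ is therefore at least $2h$ at one of them and at most $h$ at the other. The two disturbed values of $u$ are at least $2d$ apart, and the actual values are at least $2d-2\bar e\ge d$ apart. ∎

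## Appendix D. Proof of Lemma 4

Let $U$ be the set of $u$-components of points of $\mathscr N$, and put $Z:=R+\max_U\|F\|+2$. Choose $\eta\in(0,1]$ with $\|B\Gamma\|\eta\le\delta/3$. Choose $\delta'\in(0,\delta/2]$ such that $f$ varies by at most $\delta/3$ between points of $\mathscr N$ that are at most $\delta'$ apart.

*Step 1: Choice of parameters.* For $\mu\in\mathbb S^m$, the entries of $\sigma(t):=\mathbb De^{2\pi\mathcal Rt}\mu$ are unit sinusoids with distinct positive frequencies. Hence the means of $\sigma$ and of $2\sigma\sigma^\top-I$ over $[0,T]$ are $O(1/T)$, uniformly in $\mu$. By continuous differentiability, uniformly in $u\in U$, $\mu$ and $t$,

$$\hat F_i(u,e^{2\pi\mathcal Rt}\mu)=\frac{2}{a_i}J_i(u)\,\sigma_i+\frac2{a_i}\sigma_i\sigma^\top A\nabla J_i(u)+o(1)\qquad(\bar a\to0),$$

where $\sigma_i$ is the block of agent $i$. Take $T:=\bar a^{-2}$. The first term has mean $O(\bar a)$, and the second has mean $\nabla_{u_i}J_i(u)+O(\bar a^2)$. So there is $a^*>0$ such that, for all $\bar a,\bar\varepsilon\le a^*$, $u\in U$ and $\mu\in\mathbb S^m$,

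$$\Big\|\frac1T\int_0^T\hat F(u,e^{2\pi\mathcal Rt}\mu)\,dt-F(u)\Big\|\le\eta,\qquad\bar\varepsilon\sqrt m\,\|\Gamma\|Z\le\frac{\delta'}2.\tag{D.1}$$

Fix such $\bar a$ and $\bar\varepsilon$. From now on, $O(\cdot)$ and $o(\cdot)$ refer to $\bar\nu\to0$. They are uniform over solutions, disturbances and the index $n$ below.

The state $\zeta$ enters $F_0$ linearly with constant coefficients, so $F_0$ is uniformly continuous on $\mathscr K_0+\mathbb B$. For each $\bar\nu$, we can therefore choose $e^*\le\min\{\bar\nu^2,\delta,d/2\}$ such that $\|\dot\phi-F_0(\phi)\|\le\bar\nu^2$ almost everywhere during flows. A jump moves each component other than $s$ by at most $2\bar\nu^2$.

*Step 2: One sampling period.* Cut the solution into blocks at the first hybrid times with $t=nT$, $n=0,1,\dots$, and mark the values there by the subscript $n$. There may be a last, incomplete block. We show by induction that $\|\zeta_n\|_\infty\le Z$. This holds for $n=0$.

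Assume it for $n$, and follow block $n$ up to its $(2q+1)$-th jump, if there is one. On this part $\hat F=O(1)$, so the linear equation for $\zeta$ gives $\zeta=O(1)$. Then (8) gives

$$(\omega,k,\zeta)=(\omega_n,k_n,\zeta_n)+O(\bar\nu),\qquad\mu=e^{2\pi\mathcal R(t-nT)}\mu_n+O(\bar\nu^2).\tag{D.2}$$

For small $\bar\nu$, Lemma 3 now excludes a $(2q+1)$-th jump. So (D.2) holds on the whole block.

If the block is complete, let $\bar F_n$ be the mean of $\hat F(u,\mu)$ over it. The point $\mu_n$ is within $\bar\nu^2$ of $\mathbb S^m$. Thus (D.1), (D.2) and the uniform continuity of $\hat F$ on compact sets yield

$$\|\bar F_n-F(u_n)\|\le\eta+o(1).\tag{D.3}$$

Integrating the equation for $\zeta$ over the block gives

$$\zeta_{n+1}=(I-T\boldsymbol\nu)\zeta_n+T\boldsymbol\nu\big(\bar F_n+O(\bar\nu)\big).$$

For small $\bar\nu$, each coordinate on the right is a convex combination of two numbers in $[-Z,Z]$. This closes the induction and shows that the solution is bounded.

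*Step 3: The polygon.* Put $\tilde\omega:=(u-\boldsymbol\varepsilon\Gamma\zeta,z,\lambda,w)$. Let $p$ be the polygon with vertices $p(n\theta T)=(\tilde\omega_n,k_n)$. For a last, incomplete block $n$, append a segment of duration $\theta T$ and slope $(f(\omega_n,k_n),0)$.

On a complete block, integrate (10) and the equations for $z,\lambda,w,k$. Disturbances and jumps contribute $O(\bar\nu^2)$, which is $o(\theta T)$. By (D.2) and (D.3),

$$
\Big\|\frac{\tilde\omega_{n+1}-\tilde\omega_n}{\theta T}-f(\omega_n,k_n)\Big\|\le\frac\delta3+o(1),\qquad
\frac{k_{n+1}-k_n}{\theta T}\in[0,c]^q+o(1)\mathbb B.
$$

The slope of the appended segment satisfies the same bounds. In particular, every segment has length $o(1)$.

By (D.1), $\|\tilde\omega_n-\omega_n\|\le\delta'/2$. So, for small $\bar\nu$, the $n$-th segment lies within $\delta'$ of $(\omega_n,k_n)$. It therefore lies in $\mathscr E+\delta\mathbb B$ and, by (D.2), within $\delta$ of $(\omega,k)$ throughout block $n$. By the choice of $\delta'$, we also have $\|f(p)-f(\omega_n,k_n)\|\le\delta/3$ on this segment. Hence (6) holds for small $\bar\nu$, and the solution is $\delta$-tracked by $p$. ∎

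## Appendix E. Proof of Theorem 1

Compactness of $\mathscr K$ and the inclusion $\Lambda\cup\mathcal A_0\subset\mathscr K_0$ follow from Section 3.1.

*Number of jumps.* Let $\delta_1:=\min\{\delta_0,d/4\}$. If $2q+1$ consecutive jumps of a $\delta_1$-tracked solution span a time $\Delta$, Lemma 3 gives $d\le2\delta_1+M\theta\Delta$. So $\theta\Delta\ge d/(2M)$, and

$$j\le(2q+1)(1+2M\theta t/d)\quad\text{on }\operatorname{dom}\phi.\tag{E.1}$$

*Proof of 1.* For $r\in(0,\delta_1]$, let $\rho(r)$ be the supremum of $\|\phi(t,j)\|_{\mathcal A_0}$ over all $\bar a,\bar\varepsilon,\bar\nu$, all $r$-tracked solutions, and all $(t,j)$ such that

$$\|\phi(0,0)\|_{\mathcal A_0}\le r\qquad\text{or}\qquad\theta t+j\ge1/r.$$

The function $\rho$ is non-decreasing. We claim that $\rho(r)\to0$ as $r\to0$.

On the compact set $\mathscr N$, the continuous functions $W$ and $\|\omega\|_{\mathcal A}$ have the same zeros, so each is uniformly small when the other is. Also, $\|\omega\|_{\mathcal A}\le\|\phi\|_{\mathcal A_0}\le\|\omega\|_{\mathcal A}+\bar e$ along solutions. Given $\eta>0$, take $\delta$ from Lemma 2, let $r\le\delta$ be small, and let $p$ be the tracking arc. The first alternative above forces $W(p(0))\le\eta$. By (E.1), the second forces $\delta\lfloor\theta t\rfloor\ge\max_{\mathscr N}W$. In both cases (7) gives $W(p(\theta t))\le2\eta$. Since $\eta$ is arbitrary, the claim follows.

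Consequently there is $\alpha\in\mathcal K$ with $\alpha\ge\rho$ on $(0,\delta_1]$ and $\alpha(\delta_1)\ge\delta_1+\max_{\mathscr N}\|\omega\|_{\mathcal A}$. The second condition makes $\alpha(\delta_1)$ a bound on $\|\phi\|_{\mathcal A_0}$ along every $\delta_1$-tracked solution. Define the $\mathcal{KL}$ function

$$\beta(r,\tau):=\alpha\Big(\frac{2r}{1+r\tau}\Big)\ \ge\ \alpha(\min\{r,1/\tau\}).$$

Given $v>0$, choose $\delta\in(0,\delta_1]$ with $\alpha(\delta)\le v$. By Lemma 4, for small parameters every solution with $\|\zeta(0,0)\|\le R$ is $\delta$-tracked, and hence $r$-tracked for all $r\in[\delta,\delta_1]$. Writing $r_0:=\|\phi(0,0)\|_{\mathcal A_0}$ and $\tau:=\theta t+j$, we obtain

$$\|\phi(t,j)\|_{\mathcal A_0}\le\alpha\big(\max\{\delta,\min\{r_0,1/\tau\}\}\big)\le\beta(r_0,\tau)+v.$$

*Proof of 2.* Enlarge $R$ so that it bounds $\|\zeta\|$ on $\Lambda$. Since $W\le L-1$ on $\Lambda$, Lemma 2 with $\eta=1/3$ and the uniform continuity of $W$ on $\mathscr N$ give a $\delta\in(0,\delta_1]$ such that $W\le L-1/4$ along every $\delta$-tracked solution from $\Lambda$. By Lemma 4, for small parameters all solutions from $\Lambda$ are bounded and $\delta$-tracked.

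Suppose that an undisturbed maximal solution from $\Lambda$ has a bounded domain. It has finitely many jumps and bounded velocity, so it has a final limit. By maximality, it attains this limit.

If the final state lies in $D_0$, a jump extends the solution. Otherwise $k_\ell<\overline k$ whenever $s_\ell=1$. Since $F_0$ is continuous, Peano's theorem provides a local solution of (8) from this state. It preserves $\lambda\ge0$, $w\ge0$, $s\in\mathcal S^q$ and $\mu\in\mathbb S^m$. For a short time, it also preserves $k\in K^q$ and $W<L$, so it stays in $\mathscr K_0$. Both cases contradict maximality. ∎
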